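# Exact minimax risk in instrumental regression with a normal design and finitely many moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric instrumental regression when a scalar regressor and a scalar instrument are jointly normal and only an unconditional moment of order $m\ge2$ of the reduced-form error is bounded. The case $m=2$ is the moment condition under which Johannes, Van Bellegem and Vanhems analyse the Landweber–Fridman iteration. Under a source condition of order $\beta$, we prove for every finite $m$ that the minimax risk exceeds the usual rate $n^{-\beta/(\beta+1)}$ by a power of $n$, even if the operator is known. For $m=2$, and more generally for $m$ up to explicit thresholds, we determine the minimax rate with its logarithmic factor, as well as the exact minimax constant under a logarithmic source condition. Both have closed forms that depend on the correlation. For $m=2$ the constant is attained by a Landweber–Fridman iteration with an estimated operator, whose bases and stopping index depend only on $n$.

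*Keywords:* Instrumental variable, Minimax lower bound, Heteroskedasticity, Source condition, Hermite functions

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

In the regression model

$$Y=\varphi(Z)+\varepsilon,\qquad \mathbb E(\varepsilon|W)=0,$$

an instrument $W$ is used to recover $\varphi$ although $Z$ may be correlated with the error. Writing $r=\mathbb E(Y|W=\cdot)$ and $T\varphi=\mathbb E(\varphi(Z)|W=\cdot)$, one has to solve the ill-posed equation $r=T\varphi$ [Hall & Horowitz (2005); Darolles et al. (2011)].

Johannes et al. (2010) project this equation on two separate bases and regularize it by the Landweber–Fridman method. They bound the risk under a strong (power) source condition and under a weak (logarithmic) one. The weak condition is motivated by a normal pair $(Z,W)$, a design also studied by Hoderlein & Holzmann (2011). The only moment assumption that Johannes et al. place on the response is $\mathbb EY^2<\infty$.

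The rates that serve as their benchmark come from a stronger assumption. For geometrically decreasing singular values, the formulas of Chen & Reiß (2011) give $n^{-\beta/(\beta+1)}$ under the strong condition and $(\log n)^{-\beta}$ under the weak one. The corresponding upper bound for a known operator requires $\operatorname{Var}(Y|W)$ and $r$ to be bounded. Later optimality results also bound conditional moments of the error uniformly [e.g. Chen & Christensen (2018); Meunier et al. (2024)].

We determine how much can be achieved in the normal example under a bound on $\mathbb EY^2$ alone. Let $\lambda\in(0,1)$ be the correlation of the scalar variables $Z$ and $W$, and let $\tau=\lambda^{1+\beta}$. Under the strong source condition the minimax risk is of exact order

$$n^{-\theta}(\log n)^{-(1+\theta)/2},\qquad \theta=1-\frac{\operatorname{artanh}\{\sqrt{1-\tau^4}/(1+\lambda^2)\}}{\operatorname{artanh}\{\sqrt{1-\tau^4}/(1+\tau^2)\}}<\frac{\beta}{\beta+1}.$$

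For $\beta=1$ and $\lambda=0.7$, the exponent is $0.26$ instead of $0.5$. Under the weak source condition with radius $\rho$, the minimax risk is asymptotically equal to

$$\rho^2(c\log n)^{-\beta},\qquad c=\sqrt{\frac{1-\lambda^2}{1+\lambda^2}}\;\frac{\log(\lambda^{-2})}{\operatorname{arcosh}(\lambda^{-2})}<1 .$$

The iteration of Johannes et al. (2010) attains this constant with Hermite bases, once one of its two Gram matrices is changed. We prove analogous lower bounds for moments of every finite order, and show that they are sharp for orders up to explicit thresholds.

The loss arises because an unconditional moment allows the noise to be large in the tails of $W$, which carry most of the information about high Hermite coefficients. The size of $T\varphi$ must then be measured in $L^p$ with $p<2$. The closest analytic result that we know is due to Jung & Gao (2026). They compare Gaussian $L^1$ and $L^2$ norms for normal mixtures with compactly supported mixing laws, where the loss is smaller than any power. In our problem the loss is a power, which we compute exactly. To our knowledge neither $\theta$ nor $c$ has appeared before.

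Section 2 describes the model and Section 3 constructs the estimators. Sections 4 and 5 treat the strong and the weak source condition. Section 6 extends the exponent and the constant to several regressors when $m=2$, and Section 7 gives numerical values. Technical lemmas are proved in the Appendix.

## 2 Model and assumptions

We observe $n$ independent copies $(Y_l,Z_l,W_l)$ of $(Y,Z,W)$. The pair $(Z,W)$ is centred normal with unit variances and correlation $\lambda\in(0,1)$.

Let $\gamma$ be the standard normal density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma)$, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. For Lebesgue measure we write $|\cdot|_p$ and $(\cdot,\cdot)$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters of the model.

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For $\xi$ standard normal, the operator $U_\tau f(x)=\mathbb Ef(\tau x+\sqrt{1-\tau^2}\,\xi)$ satisfies $U_\tau h_k=\tau^kh_k$, and $T=U_\lambda$. The inequality of Nelson (1973) states that

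$$\|U_\tau f\|_m\le\|f\|\qquad\text{if } m\ge2 \text{ and }(m-1)\tau^2\le1. \tag{2.1}$$

**Assumption 2.1.** *For given $m\in[2,\infty)$ and $\sigma>0$, we have $\mathbb E|Y-r(W)|^m\le\sigma^m$.*

For $\mathcal S\subset L^2(\gamma)$, the minimax risk is

$$R_n(\mathcal S)=\inf_{\hat\varphi}\ \sup\ \mathbb E\|\hat\varphi-\varphi\|^2 .$$

The supremum is over all laws with the above design that satisfy Assumption 2.1 and $r=T\varphi$ with $\varphi\in\mathcal S$. The estimator may use $\lambda$, $m$, $\sigma$ and $\mathcal S$.

REMARK 2.1. For $m=2$, all results remain true if Assumption 2.1 is replaced by $\mathbb EY^2\le\sigma^2$ or by $\mathbb E\varepsilon^2\le\sigma^2$. The upper bounds only need $\mathbb EY^2$ to be bounded. The laws used in the lower bounds have $\|\varphi\|\to0$, so they eventually satisfy both conditions if they are constructed with $\sigma/2$ in place of $\sigma$. □

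For $\omega>0$, the Hermite functions $H_k^\omega(x)=(\omega/\pi)^{1/4}h_k(\sqrt{2\omega}\,x)e^{-\omega x^2/2}$ form an orthonormal basis of $L^2(\mathbb R)$. They are bounded by $(\omega/\pi)^{1/4}$ [Indritz (1961)]. Omitting the superscript, we have the classical identities [Szegő (1975)]

$$xH_k=\frac{\sqrt k\,H_{k-1}+\sqrt{k+1}\,H_{k+1}}{\sqrt{2\omega}},\qquad H_k'=\sqrt{\frac\omega2}\left(\sqrt k\,H_{k-1}-\sqrt{k+1}\,H_{k+1}\right) \tag{2.2}$$

and $H_k''=\{\omega^2x^2-(2k+1)\omega\}H_k$. For $0\le q<1$, Mehler's formula reads

$$\sum_kq^kH_k(x)H_k(y)=\sqrt{\frac{\omega}{\pi(1-q^2)}}\exp\left\{-\omega\frac{1-q}{1+q}\frac{(x+y)^2}4-\omega\frac{1+q}{1-q}\frac{(x-y)^2}4\right\}. \tag{2.3}$$

## 3 Estimation and regularization

### 3.1 A weighted singular system

Put $\kappa=1/2+1/m$. For $\tau\in(0,1)$ define

$$t_\tau=\frac{1-\tau^2}{1+\tau^2},\qquad a_\tau=\frac1m+\frac{t_\tau}2,\qquad b_\tau=\frac1m+\frac1{2t_\tau},$$

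$$\omega_\tau=\sqrt{a_\tau b_\tau},\qquad \eta_\tau=\sqrt{a_\tau/b_\tau},\qquad q_\tau=\frac{1-\eta_\tau}{1+\eta_\tau}.$$

Then $t_\tau<\eta_\tau<1$, and $a_\tau$ is strictly decreasing in $\tau$. Since $\omega_\tau^2=m^{-2}+1/4+(t_\tau+1/t_\tau)/(2m)$, the scale $\omega_\tau$ exceeds $\kappa$ and is strictly increasing in $\tau$.

The operator suited to Assumption 2.1 is

$$S_\tau:L^2(\gamma)\to L^2(\mathbb R),\qquad S_\tau f(x)=e^{-\kappa x^2/2}\,U_\tau f(x).$$

We diagonalize it by Mehler's formula, as is usual for Gaussian kernels [e.g. Zhu et al. (1998)].

**Proposition 3.1.** *Let $e_k=H_k^{\omega_\tau}$. There are a constant $C_\tau>0$ and an orthonormal basis $(u_k)$ of $L^2(\gamma)$, depending on $\tau$, such that $S_\tau u_k=C_\tau q_\tau^{k/2}e_k$.*

*Proof.* We have $S_\tau h_k=(2\pi)^{1/4}\tau^ke^{-x^2/(2m)}H_k^{1/2}$. By (2.3) with $\omega=1/2$ and $q=\tau^2$, the kernel of $S_\tau S_\tau^\star$ is a positive multiple of

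$$\exp\{-a_\tau(x+y)^2/4-b_\tau(x-y)^2/4\}.$$

By (2.3) with $\omega=\omega_\tau$ and $q=q_\tau$, this is a positive multiple of $\sum_kq_\tau^ke_k(x)e_k(y)$. The right singular functions are complete because $S_\tau$ is injective. □

### 3.2 Projection step

For a bounded $\chi\in L^2(\mathbb R)$, let

$$\hat g(\chi)=\frac1n\sum_{l=1}^nY_l\,\chi(W_l)\,\frac{e^{-\kappa W_l^2/2}}{\gamma(W_l)} .$$

**Proposition 3.2.** *If $\mathbb E|Y|^m<\infty$, then $\mathbb E\hat g(\chi)=(S_\lambda\varphi,\chi)$ and*

$$\operatorname{Var}\hat g(\chi)\lesssim n^{-1}(\mathbb E|Y|^m)^{2/m}\,|\chi|_2^{2-4/m}\,|\chi|_\infty^{4/m}.$$

*Proof.* The mean is obtained by conditioning on $W$. Define $p'\in(2,\infty]$ by $1/p'=1/2-1/m=1-\kappa$. The weight $e^{-\kappa x^2/2}/\gamma$ is a constant multiple of $\gamma^{-1/p'}$. Hölder's inequality therefore bounds the second moment of a summand by a constant times $(\mathbb E|Y|^m)^{2/m}|\chi|_{p'}^2$. Finally, $|\chi|_{p'}\le|\chi|_2^{1-2/m}|\chi|_\infty^{2/m}$. □

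Fix $\tau\in(0,\lambda]$ and take $e_k,u_k$ from Proposition 3.1. The functions

$$f_k=C_\tau^{-1}q_\tau^{-k/2}\,U_{\tau/\lambda}u_k$$

satisfy $S_\lambda f_k=e_k$. A first projection estimator is

$$\tilde\varphi_d=\sum_{k<d}\hat g(e_k)f_k. \tag{3.1}$$

To obtain the exact logarithmic factor we use test functions with a smaller supremum norm,

$$\chi_k=e_k-w_ke_{k+2},\qquad w_k=\sqrt{(k+2)/(k+1)} .$$

The cancellation in such differences is known from Askey & Wainger (1965). The projected system is then solved backwards:

$$\hat g_d=\hat g_{d+1}=0,\qquad \hat g_k=\hat g(\chi_k)+w_k\hat g_{k+2}\quad(k=d-1,\dots,0),\qquad \hat\varphi_d=\sum_{k<d}\hat g_kf_k. \tag{3.2}$$

### 3.3 Iterative step

The last estimator is intended for $m=2$ and does not use $\lambda$. Let

$$D=\lceil(\log n)^2\rceil,\qquad K=\lceil ne^{-\sqrt{\log n}}\rceil .$$

For $0\le i,j<D$ put

$$\widehat M_{ij}=\frac1n\sum_lH_i^1(W_l)h_j(Z_l),\qquad \hat v_i=\frac1n\sum_lY_lH_i^1(W_l).$$

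With $\mu=2\max(1,\|\widehat M\|)$ and $\hat\alpha_0=0$, define

$$\hat\alpha_{k+1}=\hat\alpha_k-\mu^{-2}\widehat M'(\widehat M\hat\alpha_k-\hat v),\qquad \hat\varphi^\circ=\sum_{j<D}(\hat\alpha_K)_j\,h_j. \tag{3.3}$$

This is the estimator (3.10)–(3.11) of Johannes et al. (2010), except that the Gram matrix of the instrument basis is computed under Lebesgue measure and not under the law of $W$. The effect is to multiply the equation $r=T\varphi$ by the density of $W$, as Hall & Horowitz (2005) do for compactly supported designs.

## 4 Minimax rate under the strong source condition

**Assumption 4.1 (Strong source condition).** *For given $\beta,\rho>0$, the solution belongs to*

$$\mathcal S_\beta=\{(T^\star T)^{\beta/2}\psi:\|\psi\|\le\rho\}=\{U_{\lambda^\beta}\psi:\|\psi\|\le\rho\}.$$

In this section and in Appendix B we take $\tau=\lambda^{1+\beta}$ and $q=q_\tau$. The dimension $d$ is the least integer with

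$$q^d\le n^{-1}(\log n)^{-1/m}. \tag{4.1}$$

**Theorem 4.1.** *Consider the normal design of Section 2 under Assumptions 2.1 and 4.1, and let*

$$\theta=\theta(\lambda,\beta,m)=1-\frac{\operatorname{artanh}(a_\lambda/\omega_\tau)}{\operatorname{artanh}(a_\tau/\omega_\tau)} .$$

*(i) For every $m\in[2,\infty)$, we have $0<\theta<\beta/(\beta+1)$ and*

$$R_n(\mathcal S_\beta)\gtrsim n^{-\theta}(\log n)^{-1/2-\theta/m}.$$

*(ii) If $(m-1)\lambda^{2+2\beta}\le1$, which always holds for $m=2$, then*

$$R_n(\mathcal S_\beta)\asymp n^{-\theta}(\log n)^{-1/2-\theta/m}.$$

*This rate is attained by (3.2), and also by an estimator that depends on $\beta$ and $m$ but not on $\lambda$.*

*Proof.* The inequalities for $\theta$ are Lemma B.2. The key estimate is Lemma B.1:

$$\|f_k\|^2\asymp(k+1)^{-1/2}q^{-(1-\theta)k}. \tag{4.2}$$

Let $k=d+k_0$, where $k_0$ is a fixed integer, and put

$$\varphi=U_{\lambda^\beta}(\rho u_k)=\rho C_\tau q^{k/2}f_k .$$

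Both $\varphi$ and $-\varphi$ belong to $\mathcal S_\beta$, and $S_\lambda\varphi=\rho C_\tau q^{k/2}e_k$. Lemma A.1 gives

$$R_n(\mathcal S_\beta)\ge\|\varphi\|^2\left(1-C\sqrt n\,k^{1/(2m)}q^{k/2}\right).$$

By (4.1), $\sqrt n\,k^{1/(2m)}q^{k/2}\le q^{k_0/2}(k/\log n)^{1/(2m)}$, and $k/\log n\to1/\log(1/q)$. For $k_0$ large enough, the last factor in the display is thus eventually at least $1/2$. By (4.2),

$$\|\varphi\|^2\asymp d^{-1/2}q^{\theta d}\asymp n^{-\theta}(\log n)^{-1/2-\theta/m},$$

which proves (i).

Under the condition in (ii), $r=U_\tau\psi$ and (2.1) give $(\mathbb E|Y|^m)^{1/m}\le\sigma+\rho$. Lemma B.3 then bounds the risk of (3.2) by a constant times $d^{-1/2}q^{\theta d}$. Lemma B.4 removes the knowledge of $\lambda$. □

REMARK 4.1.

1. The lower bound holds for a known operator. No choice of bases, stopping rule or preconditioner can therefore give $n^{-\beta/(\beta+1)}$ uniformly in this model. For $\beta\le1$, formally inserting the singular functions $h_k$ into Theorem 4.1 of Johannes et al. (2010) would give that rate up to logarithms. There is no conflict, since the $h_k$ violate their Assumption 3.1.

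2. Without heteroskedasticity the usual rate is attainable on the same set $\mathcal S_\beta$, at least for $\lambda\le1/3$. Suppose that $\operatorname{Var}(Y|W)\le\sigma^2$, and let $J$ be the least integer with $\tau^{2J}\le1/n$. Regress $Y$ on $h_0(W),\dots,h_{J-1}(W)$ and divide the $k$th coefficient by $\lambda^k$. Return zero if the empirical Gram matrix differs from the identity by more than $1/2$ in norm.

   Since $\|h_k\|_4^2\le3^k$ by (2.1), this exception has probability $O(9^J/n)$. Outside it, each regression coefficient has conditional variance at most $2\sigma^2/n$. The squared norm of the conditional bias is at most twice the empirical mean square of the omitted part of $r$, whose expectation is at most $\rho^2/n$. The risk is thus $O(\lambda^{-2J}/n+\lambda^{2\beta J})=O(n^{-\beta/(\beta+1)})$.

3. One fixed and known error law already produces the exponent $\theta$. Let $Y-r(W)=s(W)\xi$, with $\xi$ standard normal and independent of $(Z,W)$, and $s(w)=s_0e^{w^2/(2m)}(1+w^2)^{-1/2}$. Assumption 2.1 holds for small $s_0$. The divergence in the proof of Lemma A.1 becomes a constant times $n\int(1+x^2)(S_\lambda\varphi)^2$. That lemma then holds with $D^{1/2}$ in place of $D^{1/(2m)}$, which changes only the power of $\log n$ in the lower bound.

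## 5 Minimax constant under the weak source condition

Put $\ell=\log(\lambda^{-2})$, so that $-\log(T^\star T/2)$ has eigenvalues $\log2+\ell k$.

**Assumption 5.1 (Weak source condition).** *For given $\beta,\rho>0$, the solution belongs to*

$$\mathcal W_\beta=\Big\{\varphi:\sum_k(\log2+\ell k)^\beta\langle\varphi,h_k\rangle^2\le\rho^2\Big\}.$$

In this section and in Appendix C we take $\tau=\lambda$ and drop it from the notation. We put $\zeta=t/\eta<1$. Since $\ell=2\operatorname{artanh}t$ and $\log(1/q)=2\operatorname{artanh}\eta$,

$$c=c(\lambda,m):=\frac{\zeta\ell}{\log(1/q)}=\frac{t\operatorname{artanh}t}{\eta\operatorname{artanh}\eta}<1 .$$

**Theorem 5.1.** *Consider the normal design of Section 2 under Assumptions 2.1 and 5.1. For every $m\in[2,\infty)$,*

$$R_n(\mathcal W_\beta)\ge(1-o(1))\,\rho^2(c\log n)^{-\beta}.$$

*If $(m-1)\lambda^2\le1$, which always holds for $m=2$, then $R_n(\mathcal W_\beta)\sim\rho^2(c\log n)^{-\beta}$.*

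*Proof.* Let $\Pi_d$ be the orthogonal projection onto the span of $u_0,\dots,u_{d-1}$. Lemma C.2 shows that

$$\sup_{\varphi\in\mathcal W_\beta}\|\varphi-\Pi_d\varphi\|^2\le(1+o(1))\rho^2(\zeta\ell d)^{-\beta}. \tag{5.1}$$

It also provides $\varphi^{(d)}\in\mathcal W_\beta$, in the span of $u_d,\dots,u_{2d}$, with $\|\varphi^{(d)}\|^2\sim\rho^2(\zeta\ell d)^{-\beta}$.

For the lower bound take $d=\lceil(\log n+\sqrt{\log n})/\log(1/q)\rceil$. Then $S_\lambda\varphi^{(d)}$ lies in the span of $e_d,\dots,e_{2d}$ and has norm $O(q^{d/2})$. Since $\sqrt n\,d^{1/(2m)}q^{d/2}\to0$ and $\zeta\ell d\sim c\log n$, Lemma A.1 gives the claim.

For the upper bound take $d=\lfloor(\log n-\sqrt{\log n})/\log(1/q)\rfloor$. By (2.1), $\mathbb E|Y|^m$ is bounded over the model. The estimator (3.1) has mean $\Pi_d\varphi$. The $f_k$ are now orthogonal, so Proposition 3.2 bounds its variance by a constant times $q^{-d}/n\le e^{-\sqrt{\log n}}$. This is negligible compared with the right side of (5.1). □

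**Theorem 5.2.** *Let $m=2$. In the setting of Theorem 5.1, for every $\lambda\in(0,1)$ and all $\beta,\rho,\sigma>0$, the iterative estimator (3.3) satisfies*

$$\sup\ \mathbb E\|\hat\varphi^\circ-\varphi\|^2\sim R_n(\mathcal W_\beta)\sim\rho^2(c\log n)^{-\beta}.$$

*Proof.* By Lemma C.3 there is $c_0>0$ such that, for every $d$ and uniformly over the model,

$$\left(\mathbb E\|\hat\varphi^\circ-\varphi\|^2\right)^{1/2}\le\|\varphi-\Pi_d\varphi\|+C\left\{D^{-\beta/2}+\sqrt K\Big(\lambda^D+\sqrt{\tfrac Dn}\Big)+q^{-d/2}\Big(\tfrac1{\sqrt K}+\tfrac D{\sqrt n}+e^{-c_0D}\Big)\right\}.$$

Take $d=\lfloor(\log n-2\sqrt{\log n})/\log(1/q)\rfloor$, so that $q^{-d/2}\le\sqrt n\,e^{-\sqrt{\log n}}$. Every term in the braces is then $o((\log n)^{-\beta/2})$. The result follows from (5.1) and Theorem 5.1. □

REMARK 5.1.

1. Johannes et al. (2010) note that their stopping index under the weak condition is free of $\beta$. Theorem 5.2 shows that a rule free of $\lambda,\beta,\rho$ and $\sigma$ can attain even the best constant. As in other severely ill-posed problems, this is possible because the bias dominates [cf. Golubev & Khasminskii (1999)].

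2. If $\mathbb E(Y^2|W)$ is bounded, the Hermite coefficients of $\varphi$ can be estimated up to degree $(1-o(1))(\log n)/\ell$, with risk at most $(1+o(1))\rho^2(\log n)^{-\beta}$. The lower bound of Theorem 5.1 exceeds this by the factor $c^{-\beta}$. Its proof is unchanged under the fixed error law of Remark 4.1(3).

## 6 Several regressors

Let $Z\in\mathbb R^N$ and $W\in\mathbb R^{N'}$, with $N'\ge N$, have a known nonsingular joint normal law with canonical correlations $\lambda_1,\dots,\lambda_N\in(0,1)$. The sets $\mathcal S_\beta$ and $\mathcal W_\beta$ are the images of the ball of radius $\rho$ under $(T^\star T)^{\beta/2}$ and $\{-\log(T^\star T/2)\}^{-\beta/2}$.

**Proposition 6.1.** *Let Assumption 2.1 hold with $m=2$, and put $\theta_*=\min_i\theta(\lambda_i,\beta,2)$ and $c_*=\min_ic(\lambda_i,2)$. Then*

$$R_n(\mathcal S_\beta)=n^{-\theta_*+o(1)},\qquad R_n(\mathcal W_\beta)\sim\rho^2(c_*\log n)^{-\beta}.$$

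The proof is in Appendix D.

## 7 Numerical values

Table 1 evaluates the formulas for $m=2$.

| $\lambda$ | 0.3 | 0.5 | 0.7 | 0.9 | usual value |
|---|---|---|---|---|---|
| $\theta$ for $\beta=1$ | 0.429 | 0.368 | 0.261 | 0.097 | 0.500 |
| $\theta$ for $\beta=2$ | 0.603 | 0.547 | 0.431 | 0.185 | 0.667 |
| $c$ | 0.710 | 0.520 | 0.311 | 0.102 | 1 |

*Table 1: Minimax exponent and constant under a second moment bound.*

For fixed $m$ and $\beta$, both $\theta$ and $c$ tend to zero as $\lambda\to1$. This does not mean that a stronger instrument is harmful, because the source sets grow with $\lambda$. As $m\to\infty$, the formulas tend to the usual values. For $m$ above the thresholds in Theorems 4.1 and 5.1 we have proved only the lower bounds, and we do not claim that they are sharp there.

# APPENDIX

## A A two-point bound and two facts on Hermite functions

**Lemma A.1.** *Suppose that $\pm\varphi\in\mathcal S$ and that $g=S_\lambda\varphi$ is a nonzero element of the span of $H_0^\omega,\dots,H_D^\omega$, where $D\ge1$. Then, with $C$ depending only on $m$, $\sigma$ and $\omega$,*

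$$R_n(\mathcal S)\ge\|\varphi\|^2\left(1-C\sqrt n\,D^{1/(2m)}|g|_2\right).$$

*Proof.* Let $p=1/\kappa$ and $r=T\varphi$. The function $r$ has finitely many zeros. Take $\xi$ standard normal and independent of $(Z,W)$, and put $\sigma_0=\sigma(\mathbb E|\xi|^m)^{-1/m}$. Define two laws by

$$Y=\pm r(W)+s(W)\xi,\qquad s=\sigma_0\left(|r|/\|r\|_p\right)^{p/m}.$$

Their regression functions are $\pm\varphi$, and Assumption 2.1 holds with equality.

Since $2-2p/m=p$, the Kullback–Leibler divergence between the two samples is

$$2n\,\mathbb E\{r^2(W)/s^2(W)\}=2n\|r\|_p^2/\sigma_0^2 .$$

By Pinsker's inequality, their total variation distance is at most $\sqrt n\|r\|_p/\sigma_0$. We integrate $\|\hat\varphi-\varphi\|^2+\|\hat\varphi+\varphi\|^2\ge2\|\varphi\|^2$ against the smaller of the two likelihoods and obtain

$$R_n(\mathcal S)\ge\|\varphi\|^2(1-\sqrt n\|r\|_p/\sigma_0).$$

Finally, $\|r\|_p$ is a constant multiple of $|g|_p$, and (2.2) gives $|xg|_2^2\lesssim D|g|_2^2$. By Hölder's inequality,

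$$|g|_p\le\big|(1+x^2/D)^{1/2}g\big|_2\,\big|(1+x^2/D)^{-1/2}\big|_m\lesssim D^{1/(2m)}|g|_2 .\qquad\square$$

**Lemma A.2.** *We have $|\chi_k|_2\le\sqrt3$ and $|\chi_k|_\infty\lesssim(k+1)^{-1/4}$.*

*Proof.* The first bound follows from orthonormality. For the second we use an energy argument of Sonin's type. Let $H=H_j^\omega$ and

$$E=H'^2+\{(2j+1)\omega-\omega^2x^2\}H^2 .$$

Then $E'=-2\omega^2xH^2$, and $E$ vanishes at infinity. Hence

$$E(x)\le E(0)=\omega^2\int|x|H^2\le\omega^2|xH|_2\lesssim(j+1)^{1/2}.$$

At a maximum of $H'^2$ we have $H''=0$, and thus $H'^2=E$. It follows that $|H'|_\infty\lesssim(j+1)^{1/4}$. By (2.2), $\chi_k=\{\omega_\tau(k+1)/2\}^{-1/2}e_{k+1}'$, which gives the claim. □

**Lemma A.3.** *For $\omega,\tilde\omega>0$ and $x,y\in[0,1)$,*

$$\sum_{k,j}x^ky^j(H_k^\omega,H_j^{\tilde\omega})^2=\frac{2\sqrt{\omega\tilde\omega}}{\sqrt{L_1L_2}}, \tag{A.1}$$

*where*

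$$L_1=\omega(1-x)(1+y)+\tilde\omega(1+x)(1-y),\qquad L_2=\omega(1+x)(1-y)+\tilde\omega(1-x)(1+y).$$

*Proof.* The left side is the inner product in $L^2(\mathbb R^2)$ of the kernels (2.3) with parameters $(\omega,x)$ and $(\tilde\omega,y)$. It is evaluated by

$$\iint e^{-A(z+w)^2/4-B(z-w)^2/4}\,dz\,dw=\frac{2\pi}{\sqrt{AB}},$$

with $A=L_1/\{(1+x)(1+y)\}$ and $B=L_2/\{(1-x)(1-y)\}$. □

## B Risk under the strong source condition

Write $\omega=\omega_\tau$. Since $\tau<\lambda$,

$$a_\lambda<a_\tau<\omega<\omega_\lambda<b_\lambda. \tag{B.1}$$

Put

$$q_1=\frac{\omega-a_\lambda}{\omega+a_\lambda},\qquad q_2=\frac{b_\lambda-\omega}{b_\lambda+\omega}.$$

As $q=(\omega-a_\tau)/(\omega+a_\tau)$, we have $q_1=q^{1-\theta}$. Moreover $0<q<q_1<q_2<1$, where $q_1<q_2$ is equivalent to $\omega^2<a_\lambda b_\lambda=\omega_\lambda^2$.

**Lemma B.1.** *We have $\|f_k\|^2\asymp(k+1)^{-1/2}q_1^{-k}$.*

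*Proof.* Apply Proposition 3.1 to $S_\lambda$. Since $S_\lambda f_k=H_k^\omega$,

$$\|f_k\|^2=C_\lambda^{-2}\sum_jq_\lambda^{-j}(H_k^\omega,H_j^{\omega_\lambda})^2 .$$

We therefore need (A.1) with $\tilde\omega=\omega_\lambda$ at the point $y=1/q_\lambda>1$.

For $x=0$, the zeros in $y$ of $L_1$ and $L_2$ have modulus

$$\frac{\omega_\lambda+\omega}{\omega_\lambda-\omega}>\frac{\omega_\lambda+a_\lambda}{\omega_\lambda-a_\lambda}=\frac1{q_\lambda},$$

by (B.1). Hence, for each small $x\ge0$, the right side of (A.1) is holomorphic in $y$ on a disc of radius larger than $1/q_\lambda$. Its Taylor series, which is the left side, converges to it on that disc.

At $y=1/q_\lambda$ we have $(1-y)/(1+y)=-\eta_\lambda$, so that

$$L_1=(1+y)\{\omega(1-x)-a_\lambda(1+x)\},\qquad L_2=(1+y)\eta_\lambda\{b_\lambda(1-x)-\omega(1+x)\}.$$

All terms of the double series are nonnegative and may be rearranged. For small $x\ge0$ and some $C>0$ this gives

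$$\sum_k\|f_k\|^2x^k=C\,(1-x/q_1)^{-1/2}(1-x/q_2)^{-1/2}.$$

With $\pi_j=\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}$, we obtain

$$\|f_k\|^2=Cq_1^{-k}\sum_{j=0}^k\pi_{k-j}\pi_j(q_1/q_2)^j .$$

The term $j=0$ gives the lower bound. The upper bound follows from $(j+1)(k-j+1)\ge k+1$ and $q_1<q_2$. □

**Lemma B.2.** *We have $0<\theta<\beta/(\beta+1)$.*

*Proof.* Positivity follows from $a_\lambda<a_\tau$. Let $x=\log(1/\lambda)$ and $y=(1+\beta)x$. For $0<z\le y$ put

$$t=\tanh z,\qquad a=\frac1m+\frac t2,\qquad b=\frac1m+\frac1{2t},\qquad F(z)=\operatorname{artanh}(a/\omega).$$

The first three are the quantities of Section 3.1 with parameter $e^{-z}$, so $\theta=\{F(y)-F(x)\}/F(y)$. From $a'=t(b-a)$ and $a''=-2ta'$ we find

$$F'=\frac{\omega a'}{\omega^2-a^2},\qquad F''=\frac{2\omega ta'(ab-\omega^2)}{(\omega^2-a^2)^2}.$$

Since $ab\ge\omega^2$ for $z\le y$, the function $F$ is convex. Hence $F'\le F'(y)=t_\tau/\eta_\tau<1$. Also $F(y)=\operatorname{artanh}\eta_\tau>\operatorname{artanh}t_\tau=y$. It follows that $\theta<(y-x)/y=\beta/(\beta+1)$. □

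**Lemma B.3.** *Suppose that $W$ is standard normal, that $r=U_\lambda\varphi$ with $\varphi\in\mathcal S_\beta$, and that $\mathbb E|Y|^m\le(\sigma+\rho)^m$. With $d$ given by (4.1),*

$$\mathbb E\|\hat\varphi_d-\varphi\|^2\lesssim d^{-1/2}q^{\theta d}.$$

*The constant is locally bounded in $\lambda\in(0,1)$.*

*Proof.* Expanding $\psi$ in the basis $(u_k)$ gives $\varphi=\sum_kg_kf_k$, where

$$g_k=(S_\lambda\varphi,e_k)=C_\tau q^{k/2}\langle\psi,u_k\rangle .$$

In particular $|g_k|\lesssim q^{k/2}$.

For $k<d$ we have $\mathbb E\hat g(\chi_k)=g_k-w_kg_{k+2}$, and hence

$$\hat g_k-g_k=\{\hat g(\chi_k)-\mathbb E\hat g(\chi_k)\}+w_k(\hat g_{k+2}-g_{k+2}).$$

By Proposition 3.2, Lemma A.2 and (4.1), the term in braces has standard deviation at most a constant times

$$n^{-1/2}(k+1)^{-1/(2m)}\lesssim q^{d/2}\{(d+1)/(k+1)\}^{1/4}.$$

Any product of distinct factors among $w_k,\dots,w_{d-1}$ is at most $\{(d+1)/(k+1)\}^{1/2}$, and $(d+1)/(k+1)\le d-k+1$. We iterate the recursion up to index $d$ or $d+1$, where the error is $O(q^{d/2})$. This yields

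$$\{\mathbb E(\hat g_k-g_k)^2\}^{1/2}\lesssim(d-k+1)^2q^{d/2}.$$

The triangle inequality and Lemma B.1 now give

$$
\begin{aligned}
\left(\mathbb E\|\hat\varphi_d-\varphi\|^2\right)^{1/2}&\lesssim\sum_{k<d}(d-k+1)^2q^{d/2}\|f_k\|+\sum_{k\ge d}q^{k/2}\|f_k\|\\
&\lesssim d^{-1/4}(q/q_1)^{d/2}\sum_{i\ge0}\left\{(i+1)^3q_1^{i/2}+(q/q_1)^{i/2}\right\}.
\end{aligned}
$$

The series converges, and $q/q_1=q^\theta$. All constants used here and in Lemma B.1 can be chosen continuous in $\lambda$. □

**Lemma B.4.** *Under the conditions of Theorem 4.1(ii), its rate is attained by an estimator that depends only on the data, $\beta$ and $m$.*

*Proof.* Let $\tilde\lambda$ be the average of $Z_lW_l$ over the first half of the sample, plus $n^{-1/2}\log n$. Compute (3.2) from the second half with $\tilde\lambda$ in place of $\lambda$, and project the result onto the ball of radius $n$. Return zero if $\tilde\lambda\notin(0,1)$.

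By Bernstein's inequality for the subexponential variable $ZW$,

$$\lambda\le\tilde\lambda\le\lambda+2n^{-1/2}\log n$$

outside an event whose probability decreases faster than every power of $n$. That event contributes a negligible amount to the risk.

On its complement put $\bar\varphi=U_{\lambda/\tilde\lambda}\varphi$. Then $r=U_{\tilde\lambda}\bar\varphi$ and $\bar\varphi=U_{\tilde\lambda^\beta}\bar\psi$ with $\|\bar\psi\|\le\rho$. The estimator (3.2) uses only $(Y,W)$, so Lemma B.3 applies conditionally, with correlation $\tilde\lambda$ and target $\bar\varphi$. Since $\theta$ is smooth in $\lambda$, the resulting bound has the same order as at $\lambda$. Finally,

$$\|\bar\varphi-\varphi\|\le\rho\sup_kk(1-\lambda/\tilde\lambda)\lambda^{\beta k}\lesssim n^{-1/2}\log n,$$

which is negligible because $\theta<1$. The projection does not increase the distance to $\varphi$ when $n\ge\rho$. □

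## C Risk under the weak source condition

**Lemma C.1.** *We have $u_j\gamma^{1/2}=H_j^{1/(2\zeta)}$. Moreover, for every $\epsilon\in(0,1)$ there is $\nu\in(0,1)$ such that*

$$\|h_k-\Pi_dh_k\|^2\le\frac{\nu^{d-j_0}}{1-\nu}\qquad\text{for all integers } d\ge j_0\ge\frac{k+2}{(1-\epsilon)\zeta}. \tag{C.1}$$

*Proof.* The function $u_j$ is a positive multiple of $S_\lambda^\star e_j=U_\lambda(P_je^{-sx^2/2})$. Here $s=\omega+\kappa-1>0$, and $P_j$ is a polynomial of degree $j$ with positive leading coefficient. Completing the square shows that $u_j\gamma^{1/2}$ is another such polynomial times $e^{-\omega'x^2/2}$, where

$$\omega'=\frac12+\frac{s\lambda^2}{1+s(1-\lambda^2)}=\frac{(1+\lambda^2)(\omega+a)}{2(1-\lambda^2)(\omega+b)}=\frac{\eta}{2t}=\frac1{2\zeta}.$$

Orthonormality identifies these functions as the $H_j^{\omega'}$.

Let $\mathcal H$ be the self-adjoint operator with $\mathcal Hh_k=(k+1/2)h_k$. After multiplication by $\gamma^{1/2}$ it becomes $-d^2/dx^2+x^2/4$. Applying (2.2) at scale $\omega'$ gives

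$$\mathcal Hu_j=A\left(j+\tfrac12\right)u_j-\frac B2\left\{\sqrt{(j+1)(j+2)}\,u_{j+2}+\sqrt{j(j-1)}\,u_{j-2}\right\}, \tag{C.2}$$

with $A=(\zeta^{-1}+\zeta)/2$ and $B=(\zeta^{-1}-\zeta)/2$. Note that $A-B=\zeta$.

Put $x_j=\langle h_k,u_j\rangle$ and take the inner product of (C.2) with $h_k$. For $j\ge j_0$ we have $k+1/2\le(1-\epsilon)\zeta(j+1/2)$, and the two square roots sum to at most $2j+1$. Therefore

$$|x_j|\le\nu\max(|x_{j-2}|,|x_{j+2}|),\qquad \nu=\frac B{B+\epsilon\zeta}.$$

Starting from $|x_j|\le1$, induction on $i$ shows that $|x_j|\le\nu^{i+1}$ for all $j\ge j_0+2i$. Thus $x_j^2\le\nu^{j-j_0}$, and summing over $j\ge d$ gives (C.1). □

**Lemma C.2.** *Inequality (5.1) holds as $d\to\infty$. For large $d$ there is $\varphi^{(d)}\in\mathcal W_\beta$ in the span of $u_d,\dots,u_{2d}$ such that $\|\varphi^{(d)}\|^2\sim\rho^2(\zeta\ell d)^{-\beta}$.*

*Proof.* Fix $\epsilon\in(0,1)$ and split the Hermite expansion of $\varphi\in\mathcal W_\beta$ at degree $k_0=(1-\epsilon)^2\zeta d-2$. The part of higher degree has norm at most $\rho(\ell k_0)^{-\beta/2}$. The other part has $O(d)$ uniformly bounded coefficients. By (C.1) with $j_0=\lceil(1-\epsilon)d\rceil$, its image under $I-\Pi_d$ is exponentially small in $d$. Letting $d\to\infty$ and then $\epsilon\to0$ proves (5.1).

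For the second claim put

$$J=\lfloor\sqrt d\rfloor,\qquad f=J^{-1/2}\sum_{i=0}^{J-1}u_{d+2i}.$$

We use (C.2) to expand $(\mathcal H-\zeta d)f$ in the basis $(u_j)$. The four coefficients at the ends of the block are $O(dJ^{-1/2})$. Since $A-B=\zeta$, each of the $J-2$ interior coefficients is $O(J^{1/2})$. Hence $\|(\mathcal H-\zeta d)f\|=O(d^{3/4})$. The same formula gives $\|\mathcal H^if\|=O(d^i)$ for every fixed integer $i\ge1$.

Let $X$ be a random integer with $\mathbb P(X=k)=\langle f,h_k\rangle^2$. The two bounds show that $X/d\to\zeta$ in probability and that every moment of $X/d$ stays bounded. Consequently $\mathbb E(\log2+\ell X)^\beta\sim(\zeta\ell d)^\beta$. The function

$$\varphi^{(d)}=\rho\,\{\mathbb E(\log2+\ell X)^\beta\}^{-1/2}f$$

has the required properties. □

**Lemma C.3.** *For $m=2$, the risk bound displayed in the proof of Theorem 5.2 holds.*

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto the spans of $(h_j)_{j<D}$ and $(H_i^1)_{i<D}$. We identify elements of these spans with their coefficient vectors. Put

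$$Sf=\gamma\,Tf=(2\pi)^{-1/2}S_\lambda f,\qquad M=QSP=\mathbb E\widehat M .$$

Then $|Sf|_2\le\|Tf\|$, so $\|S\|\le1$ and $\|S(I-P)\|\le\lambda^D$. By Proposition 3.1,

$$\|(I-Q)S\|^2\lesssim\sum_{i\ge D}\sum_jq^j(H_i^1,e_j)^2\lesssim e^{-2c_0D}$$

for some $c_0>0$. The last step uses Lemma A.3: for $y=q<1$, neither $L_1$ nor $L_2$ vanishes on $|x|\le1$, so the series in $x$ has radius of convergence larger than one.

The $H_i^1$ are uniformly bounded and $\mathbb Eh_j^2(Z)=1$. Hence $\mathbb E\|\widehat M-M\|^2\lesssim D^2/n$ and $\mathbb E\mu^2\lesssim1$.

The vector $\hat v-\widehat MP\varphi$ has entries $n^{-1}\sum_l\{Y_l-P\varphi(Z_l)\}H_i^1(W_l)$ and mean $QS(I-P)\varphi$. Since $\mathbb EY^2$ and $\|\varphi\|$ are bounded over the model,

$$\mathbb E\|\hat v-\widehat MP\varphi\|^2\lesssim\lambda^{2D}+D/n .$$

With $G=I-\mu^{-2}\widehat M'\widehat M$, the recursion (3.3) gives

$$\hat\varphi^\circ-\varphi=-(I-P)\varphi-G^KP\varphi+\mu^{-2}\sum_{k<K}G^k\widehat M'\,(\hat v-\widehat MP\varphi).$$

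On $(0,1]$ we have $s(1-s^2)^K\le K^{-1/2}$ and $\{1-(1-s^2)^K\}/s\le K^{1/2}$. Applied to the singular values of $\widehat M/\mu$, these inequalities give

$$\|G^K\|\le1,\qquad\|G^K\widehat M'\|\le\mu K^{-1/2},\qquad\Big\|\mu^{-2}\sum_{k<K}G^k\widehat M'\Big\|\le\sqrt K .$$

This controls the third term of the decomposition. The first has norm at most $\rho(\ell D)^{-\beta/2}$.

For the second, Proposition 3.1 allows us to write $\Pi_d\varphi=S^\star g$ with $|g|_2\lesssim q^{-d/2}$. Then

$$P\Pi_d\varphi=\widehat M'Qg+(M-\widehat M)'Qg+PS^\star(I-Q)g,$$

and therefore

$$\|G^KP\varphi\|\le\|\varphi-\Pi_d\varphi\|+|g|_2\left\{\mu K^{-1/2}+\|\widehat M-M\|+\|(I-Q)S\|\right\}.$$

Minkowski's inequality completes the proof. □

## D Proof of Proposition 6.1

In canonical coordinates, the design consists of $N$ independent standard normal pairs with correlations $\lambda_i$, together with further instruments that are independent of these pairs. Thus $T=\bigotimes_iU_{\lambda_i}$. The lower bounds follow by applying the scalar constructions to functions of one coordinate.

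For the upper bounds take tensor products $e_{\mathbf k}$, $f_{\mathbf k}$ and $u_{\mathbf k}$ of the scalar systems with parameters $\tau_i$. Put $L(\mathbf k)=\sum_ik_i\log(1/q_{\tau_i})$. There are $O((1+x)^N)$ indices with $L(\mathbf k)\le x$. We use the estimator

$$\sum_{L(\mathbf k)\le\Lambda}\hat g(e_{\mathbf k})f_{\mathbf k},$$

where $\hat g(\chi)$ is the sample mean of $(2\pi)^{N/2}Y\chi$, with $\chi$ evaluated at the first $N$ canonical instruments. Each estimated coefficient is unbiased and has variance $O(1/n)$.

Under the strong condition take $\tau_i=\lambda_i^{1+\beta}$ and $\Lambda=\log n$. The true coefficients are $O(e^{-L(\mathbf k)/2})$, and Lemma B.1 gives $\|f_{\mathbf k}\|\lesssim e^{(1-\theta_*)L(\mathbf k)/2}$. By the triangle inequality, the root mean square error is $O(n^{-\theta_*/2}(\log n)^N)$.

Under the weak condition take $\tau_i=\lambda_i$ and $\Lambda=\log n-\sqrt{\log n}$. The variance is $O((\log n)^Ne^{-\sqrt{\log n}})$. The bias is the distance from $\varphi$ to the span $\mathcal V$ of the $u_{\mathbf j}$ with $L(\mathbf j)\le\Lambda$.

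Fix $\epsilon\in(0,1)$ and consider an index $\mathbf k$ with $\sum_i\ell_ik_i\le(1-\epsilon)^2c_*\log n$. Put

$$j_i=\left\lceil\frac{k_i+2}{(1-\epsilon)\zeta_i}\right\rceil+\lceil\epsilon'\log n\rceil .$$

Since $\log(1/q_{\lambda_i})/\zeta_i\le\ell_i/c_*$, we have

$$L(\mathbf j)\le(1-\epsilon)\log n+O(1+\epsilon'\log n)\le\Lambda$$

for small $\epsilon'>0$ and large $n$. By (C.1) in each coordinate, the distance from $h_{\mathbf k}$ to $\mathcal V$ is then $O(n^{-c_1})$ for some $c_1>0$, uniformly in these $\mathbf k$.

There are $O((\log n)^N)$ such indices, so they contribute a negligible amount to the bias. The remaining Hermite coefficients of $\varphi$ have sum of squares at most $\rho^2\{(1-\epsilon)^2c_*\log n\}^{-\beta}$. Letting $\epsilon\to0$ finishes the proof. □
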